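\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb E}
\newcommand{\V}{\mathcal V}
\newcommand{\Lc}{\mathcal L}
\newcommand{\Lz}{\mathcal L_{\emptyset}}
\newcommand{\G}{\mathcal G_{\mathcal V}}
\newcommand{\Q}{\mathcal Q}
\newcommand{\Rad}{\mathscr R_N}
\newcommand{\Het}{\mathcal H}
\newcommand{\hHet}{\hat{\mathcal H}}
\DeclareMathOperator{\conv}{conv}

\title{Estimating Predictive Heterogeneity:\\ A Short Proof and a Convergence Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Predictive heterogeneity measures how much usable information a family of predictors gains when a population is split into $K$ environments. The main theorem of \citet{liu2023} is a PAC bound for its empirical estimate. We prove this bound in half a page. The measure and its estimate are values of the same game, and the payoff of that game is bounded independently of $K$. The proof needs no auxiliary lemma, no choice of minimizers and no union bound, and it removes $K$ from both the confidence term and the failure probability. The original statement also asserts that the Rademacher complexity in the bound is $\mathcal O(N^{-1/2})$ for $N$ samples. We show that this assertion is false in general. A separate argument shows that the estimate still converges at that rate whenever the complexity of the predictors alone does.
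\end{abstract}

\section{Introduction}

Large datasets often pool sub-populations in which the target depends on the covariates in different ways. A single model fitted to the pooled data can then serve some of them badly, so it is useful to know how much a split would gain. \citet{liu2023} quantify this gain by the \emph{predictive heterogeneity}, which builds on the predictive $\V$-information of \citet{xu2020}. Their central guarantee is a probably approximately correct (PAC) bound on the difference between the measure and its empirical version.

The existing proof treats the environments one at a time. It divides the error into $2K+1$ terms, controls them with three lemmas, and recombines them with a union bound. One of the three lemmas is the PAC theorem of \citet{xu2020}.

In this work we add up the environments \emph{before} estimating anything. The measure then becomes the sup--inf of the expectation of one payoff function, so its estimation error is at most one uniform deviation. The environment weights sum to one, so the payoff does not grow with $K$. One symmetrization identity and one use of McDiarmid's inequality give Theorem~\ref{thm:pac}, which implies the original inequality under the original hypotheses. Appendix~\ref{app:pac} contains the entire proof.

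The original statement ends with an unproved clause saying that its complexity term is $\mathcal O(N^{-1/2})$. We do not prove this clause, because Proposition~\ref{prop:lower} refutes it. Theorem~\ref{thm:rate} provides the convergence rate that the clause was meant to give. Neither result is used in the proof of the PAC bound.

\section{Preliminaries on Predictive Heterogeneity}

This section fixes notation and recalls the quantities that appear in the bound.

\medskip\noindent\textbf{Notations.}
The pair $Z=(X,Y)$ takes values in $\mathcal Z=\mathcal X\times\mathcal Y$ and has law $P$. The dataset consists of $N$ independent copies $Z_1,\dots,Z_N$, with empirical measure $P_N$. We write $\mu\phi=\int\phi\,d\mu$. With independent uniform signs $\sigma_i$, independent of the data, the Rademacher complexity of a uniformly bounded class $\mathcal F$ is
\[
\Rad(\mathcal F)=\E\sup_{\phi\in\mathcal F}\frac1N\sum_{i=1}^N\sigma_i\phi(Z_i).
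\]
\citet{liu2023} take the absolute value of the sum. This can only increase $\Rad$, so our two theorems and our proposition also hold with their convention. Directly from the definition, $\Rad$ is monotone under inclusion and
\begin{equation}\label{eq:rules}
\Rad(-\mathcal F)=\Rad(\conv\mathcal F)=\Rad(\mathcal F),\qquad
\Rad(\mathcal F+\mathcal F')=\Rad(\mathcal F)+\Rad(\mathcal F').
\end{equation}
As in the original proof, suprema over function classes are understood to be measurable.

\begin{definition}[Predictive Family \citep{xu2020}]
A predictor $f$ assigns a density $f[x]$ on $\mathcal Y$ to each $x\in\mathcal X\cup\{\emptyset\}$, where $\emptyset$ stands for no input. A nonempty set $\V$ of predictors is a \emph{predictive family} if, whenever a member outputs some density, the predictor that always outputs that density is also a member.
\end{definition}

We collect the log-likelihoods with and without input in two classes of functions on $\mathcal Z$:
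\[
\Lc=\{(x,y)\mapsto\log f[x](y):f\in\V\},\qquad
\Lz=\{(x,y)\mapsto\log f[\emptyset](y):f\in\V\}.
\]
The definition gives $\Lz\subseteq\Lc$. Throughout we make the assumption of the original theorem, that $|\ell|\le B$ for all $\ell\in\Lc$, where $B>0$.

\begin{definition}[Predictive Heterogeneity \citep{liu2023}]\label{def:het}
The predictive $\V$-information is $\mathbb I_\V(X\to Y)=\sup_{\ell\in\Lc}P\ell-\sup_{h\in\Lz}Ph$. For an environment variable $\mathcal E$ with values $e_1,\dots,e_K$, its conditional version is
\[
\mathbb I_\V(X\to Y\mid\mathcal E)=\sum_{k=1}^K\Pr(\mathcal E=e_k)
\Big[\sup_{\ell\in\Lc}\E[\ell(Z)\mid\mathcal E=e_k]-\sup_{h\in\Lz}\E[h(Z)\mid\mathcal E=e_k]\Big].
\]
With $\mathscr E_K$ the set of all such variables, the \emph{predictive heterogeneity} is
\[
\Het=\Het_\V^{\mathscr E_K}(X\to Y)=\sup_{\mathcal E\in\mathscr E_K}\mathbb I_\V(X\to Y\mid\mathcal E)-\mathbb I_\V(X\to Y).
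\]
\end{definition}

The joint law of $(Z,\mathcal E)$ is determined by the weights $q_k(z)=\Pr(\mathcal E=e_k\mid Z=z)$. Let $\Q$ be the set of all measurable $q=(q_1,\dots,q_K)$ with $q_k\ge0$ and $\sum_kq_k=1$. The original definition asks that every label have positive probability. This changes none of the suprema below, since $(1-\varepsilon)q+\varepsilon/K$ has that property and tends uniformly to $q$.

\begin{definition}[Empirical Predictive Heterogeneity \citep{liu2023}]\label{def:emp}
The estimate of $\Het$ is $\hHet=T(P_N)$, where for a probability measure $\mu$ on $\mathcal Z$,
\begin{equation}\label{eq:T}
T(\mu)=\sup_{q\in\Q}\sum_{k=1}^K\Big[\sup_{\ell\in\Lc}\mu(q_k\ell)-\sup_{h\in\Lz}\mu(q_kh)\Big]
-\Big[\sup_{\ell\in\Lc}\mu\ell-\sup_{h\in\Lz}\mu h\Big].
\end{equation}
\end{definition}

\section{PAC Guarantees}

\subsection{The Estimation Bound}

The bound of \citet[Section~3.4]{liu2023} uses the weighted class
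\[
\G=\{q_1\ell:\ q\in\Q,\ \ell\in\Lc\}.
\]
This class contains every $q_k\ell$, by relabelling, and contains $\Lc$, by taking $q_1\equiv1$. Their theorem says that for $0<\delta<1/(2K+2)$, with probability greater than $1-2(K+1)\delta$,
\begin{equation}\label{eq:original}
|\Het-\hHet|\le4(K+1)\Rad(\G)+2(K+1)B\sqrt{\frac{2\log(1/\delta)}{N}}.
\end{equation}

\begin{theorem}[PAC Bound]\label{thm:pac}
Let $\V$ be a predictive family with $\log f[x](y)\in[-B,B]$ for all $f,x,y$. For all $K,N\ge1$ and $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
|\Het-\hHet|\le4(K+1)\Rad(\G)+4B\sqrt{\frac{2\log(1/\delta)}{N}}.
\]
The proof is in Appendix~\ref{app:pac}.
\end{theorem}

Since $4\le2(K+1)$ and $\delta<2(K+1)\delta$, Theorem~\ref{thm:pac} implies \eqref{eq:original} with the stated probability.

Intuitively, one player tries to show that the population is heterogeneous. She chooses the split, a predictor with input for each environment, and a baseline without input for the pooled data. Her opponent chooses a baseline for each environment and a predictor with input for the pooled data. The value of this game is $\Het$ under $P$ and $\hHet$ under $P_N$. A data point carries total weight one across the environments, so its influence on the value does not grow with $K$.

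\subsection{The Convergence Rate}

The original theorem adds that $\Rad(\G)=\mathcal O(N^{-1/2})$. However, the weights in $\Q$ are unrestricted, and they can fit random signs however simple the predictors are.

\begin{proposition}[The Weighted Complexity Need Not Vanish]\label{prop:lower}
Let $K\ge2$, let $\mathcal Z$ be a standard Borel space, and suppose that $P$ has no atoms. Then for every $N$,
\[
\Rad(\G)\ge\tfrac12\sup_{\ell\in\Lc}P|\ell|.
\]
The proof is in Appendix~\ref{app:lower}.
\end{proposition}

For continuous data, then, \eqref{eq:original} does not show that $\hHet$ converges. The game suggests a remedy. After an exchange of supremum and infimum, the best split sends each point to the environment with the largest payoff there, and the weights disappear.

\begin{theorem}[PAC Bound without Environment Weights]\label{thm:rate}
Under the hypotheses of Theorem~\ref{thm:pac}, with probability at least $1-2\delta$,
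\[
|\Het-\hHet|\le4(K+1)\Rad(\Lc)+4B\sqrt{\frac{2\log(1/\delta)}{N}}.
\]
In particular, for fixed $K$ and $\delta$, the error bound is $\mathcal O(N^{-1/2})$ whenever $\Rad(\Lc)=\mathcal O(N^{-1/2})$. The proof is in Appendix~\ref{app:rate}.
\end{theorem}

\noindent\textbf{Example: Logistic Regression.}\quad
Let $X$ have a density on the Euclidean unit ball, and let $Y\in\{-1,1\}$. Let $\V$ consist of the logistic models with logit $w^\top x+c$, and logit $c$ without input, where $\|w\|+|c|\le r$. Here $B=\log(1+e^r)$. The model $w=0$, $c=0$ and Proposition~\ref{prop:lower} give $\Rad(\G)\ge\frac12\log2$ for all $N$ and $K\ge2$. In contrast, $\Rad(\Lc)\le r\sqrt{2/N}$, as we check at the end of Appendix~\ref{app:rate}. So the complexity term in \eqref{eq:original} stays bounded away from zero, while Theorem~\ref{thm:rate} gives the rate $N^{-1/2}$ in every dimension.

\section{Related Work}

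Predictive heterogeneity and its PAC bound first appeared in \citet{liu2023iclr}, and we follow the longer version \citep{liu2023}. The survey of \citet{liucui2025} refers back to the original work for the finite-sample bound, and we know of no other proof. The original argument is modelled on that of \citet{xu2020} for $\V$-information. Xu et al.\ work with the unweighted class $\Lc$ and describe the rate $N^{-1/2}$ as typical for it. Theorem~\ref{thm:rate} shows that the same class controls the estimation of heterogeneity.

Our probabilistic tools are classical. Combining symmetrization \citep{gine1984} with bounded differences \citep{mcdiarmid1989} is the standard route to Rademacher bounds \citep{koltchinskii2002,bartlett2002}, and the original proof uses it too. We write symmetrization as an identity that avoids a second sample, and claim no novelty for the resulting inequality.

Theorem~\ref{thm:rate} uses the minimax theorem of \citet{sion1958} and the contraction argument of \citet{maurer2016}, which extends that of \citet{meir2003}. Rademacher bounds for a maximum of $K$ functions are familiar from multi-class learning \citep{koltchinskii2002} and clustering \citep{biau2008}. Passing to a dual problem to avoid a large set of assignments is familiar from semi-discrete optimal transport \citep{hundrieser2022}.

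\section{Discussion on Differences with the Original Proof}

The proof in \citet[Appendix~D]{liu2023} first establishes a deviation bound for one weighted conditional entropy. This takes concentration, symmetrization with a second sample, and a comparison of population and empirical minimizers. A second lemma does the same for the entropy without input, and a third quotes the theorem of \citet{xu2020} for the pooled term. A chain of triangle inequalities and a union bound over $2K+1$ events complete the argument.

Our proof keeps one symmetrization and one concentration step, and replaces everything else by the formula $T(\mu)=\sup_a\inf_b\mu\phi_{a,b}$. The pooled term and both kinds of entropy are parts of one payoff, so none needs its own lemma. No optimum has to be attained, and the only result quoted is McDiarmid's inequality. Summing first also improves the bound. At total failure probability $\eta$, the confidence term falls from
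\[
2(K+1)B\sqrt{\frac{2\log(2(K+1)/\eta)}{N}}\qquad\text{to}\qquad4B\sqrt{\frac{2\log(1/\eta)}{N}}.
\]

\section{Conclusion}

Writing predictive heterogeneity as the value of one game gives a short proof of its PAC bound with a smaller confidence term. The dual form of the game shows that the convergence rate is controlled by the predictors alone.

\appendix

\section{Proof of the PAC Bound (Theorem \ref{thm:pac})}\label{app:pac}

We use the inequality of \citet{mcdiarmid1989}. If $F$ is a function of $N$ independent variables, and changing any one of them changes $F$ by at most $c$, then $F\le\E F+c\sqrt{(N/2)\log(1/\delta)}$ with probability at least $1-\delta$.

\begin{proof}[Proof of Theorem \ref{thm:pac}]
1. \emph{The game.}
Since $\Pr(\mathcal E=e_k)\,\E[\ell(Z)\mid\mathcal E=e_k]=P(q_k\ell)$, we have $\Het=T(P)$. For $q\in\Q$, $\ell_k\in\Lc$ and $h_k\in\Lz$, put $a=(q,h_0,\ell_1,\dots,\ell_K)$ and $b=(\ell_0,h_1,\dots,h_K)$. Then \eqref{eq:T} reads
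\[
T(\mu)=\sup_a\inf_b\mu\phi_{a,b},\qquad
\phi_{a,b}=(h_0-\ell_0)+\sum_{k=1}^Kq_k(\ell_k-h_k).
\]
Let $\Phi$ be the class of all functions of this form, with the $h_k$ now also ranging over all of $\Lc$. Then $\Phi=-\Phi$. A sup--inf moves by no more than the largest change in its entries, so
\[
|\Het-\hHet|\le\Delta:=\sup_{\phi\in\Phi}(P_N-P)\phi.
\]
Each $\phi\in\Phi$ is a sum of $K+1$ differences of members of $\G$, so $\Rad(\Phi)\le2(K+1)\Rad(\G)$ by \eqref{eq:rules}. Also $|\phi|\le4B$, because $\sum_kq_k=1$.

\smallskip
2. \emph{The mean.}
Fix the signs and put $S_\phi=\frac1N\sum_i\sigma_i\phi(Z_i)$. Let $\E_+$ integrate out only the $Z_i$ with $\sigma_i=1$, and $\E_-$ only those with $\sigma_i=-1$. Then
\[
(P_N-P)\phi=\E_-[S_\phi]+\E_+[-S_\phi],
\]
since each index $i$ contributes $(\phi(Z_i)-P\phi)/N$ to the right side, whatever its sign. Hence $\Delta\le\E_-\sup_\phi S_\phi+\E_+\sup_\phi(-S_\phi)$. Averaging over data and signs gives $\E\Delta\le2\Rad(\Phi)$.

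\smallskip
3. \emph{The tail.}
Changing one $Z_i$ changes $\Delta$ by at most $8B/N$. By McDiarmid's inequality, with probability at least $1-\delta$,
\begin{equation}\label{eq:dev}
\sup_{\phi\in\Phi}(P_N-P)\phi\le2\Rad(\Phi)+4B\sqrt{\frac{2\log(1/\delta)}{N}}.
\end{equation}
Together with step 1, this proves the theorem.
\end{proof}

\section{Proof of Proposition \ref{prop:lower}}\label{app:lower}

\begin{proof}[Proof of Proposition \ref{prop:lower}]
Fix $\ell\in\Lc$. Almost surely the $Z_i$ are distinct. Given the data and the signs, let $q_1$ be the indicator of the finite set $\{Z_i:\sigma_i\ell(Z_i)>0\}$, let $q_2=1-q_1$, and let the other weights be zero. Then $q_1\ell\in\G$, so
\[
\Rad(\G)\ge\E\,\frac1N\sum_{i=1}^N\max\{\sigma_i\ell(Z_i),0\}=\tfrac12P|\ell|.\qedhere
\]
\end{proof}

\section{Proof of the Convergence Rate (Theorem \ref{thm:rate})}\label{app:rate}

We use the following case of the theorem of \citet{sion1958}. Let $A$ and $C$ be nonempty convex subsets of topological vector spaces, with $A$ compact. If $F:A\times C\to\mathbb R$ is affine and continuous in each variable separately, then $\sup_A\inf_CF=\inf_C\sup_AF$.

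We also need one lemma. Its proof is that of \citet{maurer2016}, with the maximum norm in place of the Euclidean norm.

\begin{lemma}[Contraction]\label{lem:contraction}
For $i\le N$ and $k\le K$, let $\psi_i$ and $u_{ik}$ be bounded real functions on a set $S$ such that $|\psi_i(s)-\psi_i(t)|\le\max_k|u_{ik}(s)-u_{ik}(t)|$ for all $s,t\in S$. Then, with independent uniform signs,
\[
\E\sup_s\sum_i\sigma_i\psi_i(s)\le\E\sup_s\sum_{i,k}\sigma_{ik}u_{ik}(s).
\]
\end{lemma}

\begin{proof}
Put $U_i=\sum_k\sigma_{ik}u_{ik}$. Since $u_{ik}=\E[\sigma_{ik}U_i]$, the hypothesis gives $\psi_i(s)-\psi_i(t)\le\E|U_i(s)-U_i(t)|$. So for any bounded $c:S\to\mathbb R$,
\begin{align*}
2\,\E\sup_s[c(s)+\sigma_i\psi_i(s)]
&=\sup_{s,t}\,[c(s)+c(t)+\psi_i(s)-\psi_i(t)]\\
&\le\E\sup_{s,t}\,[c(s)+c(t)+|U_i(s)-U_i(t)|]
=2\,\E\sup_s[c(s)+U_i(s)].
\end{align*}
In the last step the absolute value can be dropped by symmetry in $s$ and $t$, and $-U_i$ has the same law as $U_i$. Use this to replace $\sigma_i\psi_i$ by $U_i$ for $i=1,\dots,N$ in turn, each time conditioning on the other terms and taking their sum as $c$.
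\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rate}]
1. \emph{The dual game.}
Fix a probability measure $\mu$ and $\ell_1,\dots,\ell_K\in\Lc$, and put $F(q,h)=\mu\sum_{k=1}^Kq_k(\ell_k-h_k)$. Since $F$ is affine in $h=(h_1,\dots,h_K)$, its infimum over $\Lz^K$ equals its infimum over $C=(\conv\Lz)^K$. The image of $\Q$ in $L^2(\mu;\mathbb R^K)$ is convex, closed and bounded, hence weakly compact. The function $F$ is affine and weakly continuous in $q$, and continuous in $h$ for the uniform norm. Sion's theorem gives
\[
\sup_{q\in\Q}\inf_{h\in\Lz^K}F(q,h)=\inf_{h\in C}\sup_{q\in\Q}F(q,h)=\inf_{h\in C}\mu\Big[\max_{1\le k\le K}(\ell_k-h_k)\Big].
\]
The inner supremum is attained by putting all the weight, at each point, on the first maximizing index. Therefore
\[
T(\mu)=\sup_{\substack{h_0\in\Lz\\ \ell_1,\dots,\ell_K\in\Lc}}\ \inf_{\substack{\ell_0\in\Lc\\ h\in C}}\ 
\mu\Big[(h_0-\ell_0)+\max_{1\le k\le K}(\ell_k-h_k)\Big].
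\]
Let $\Psi$ be the class of functions in the last bracket. It does not depend on $\mu$, and its members are bounded in absolute value by $4B$. As before, $|\Het-\hHet|\le\sup_{\psi\in\Psi}|(P_N-P)\psi|$.

\smallskip
2. \emph{The complexity.}
Let $\mathcal U=\Lc-\conv\Lz$, so that $\Rad(\mathcal U)\le2\Rad(\Lc)$ by \eqref{eq:rules}. Given the data, apply Lemma~\ref{lem:contraction} with $S=\mathcal U^K$, $u_{ik}(s)=s_k(Z_i)$ and $\psi_i(s)=\max_ks_k(Z_i)$. The supremum on its right side splits over $k$. So the class of maxima of $K$ members of $\mathcal U$ has complexity at most $K\Rad(\mathcal U)$. Adding the term $h_0-\ell_0$ gives $\Rad(\Psi)\le2(K+1)\Rad(\Lc)$.

\smallskip
3. \emph{The tail.}
The proof of \eqref{eq:dev} used only the bound $|\phi|\le4B$. Applying it to $\Psi$ and to $-\Psi$ proves the theorem.
\end{proof}

In the logistic example the log-likelihood is a $1$-Lipschitz function of the logit, and $\|(w,c)\|_2\le r$. Lemma~\ref{lem:contraction} with $K=1$ and the Cauchy--Schwarz inequality give
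\[
\Rad(\Lc)\le\frac rN\,\E\Big\|\sum_{i=1}^N\sigma_i(X_i,1)\Big\|_2\le r\sqrt{2/N}.
\]

\end{document}
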